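# Distributed Hypothesis Testing with Arbitrary Privacy Mechanisms: Exact Higher-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed testing against independence when the data are sanitized, with mutual information leakage at most $nL$, and then sent over a link of rate $R$. Gilani, Belhadj Amor, Salehkalaibar and Tan found the type-II exponent for memoryless mechanisms and asked how privacy affects the second-order term. We remove the memoryless assumption and answer their question, for every product alternative. At type-I level $\epsilon$, the exponent is the Ahlswede–Csiszár function at $\min\{R,L/(1-\epsilon)\}$. When the privacy constraint binds, the second-order term is $-\sqrt{Vn\log n}$, with a single-letter constant $V$. Memoryless mechanisms always have a second-order term $O(\sqrt n)$. For sources with full support and a strictly binding privacy constraint, we find all further terms up to $O(n^{1/2-\gamma})$ for some $\gamma>0$. Under a nondegeneracy condition, which the binary symmetric source satisfies, the remainder is $O(\log n)$.

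**Index Terms.** Hypothesis testing, privacy, mechanisms with memory, second-order asymptotics, moderate deviations.

## I. Introduction

In distributed hypothesis testing, a receiver holds a sequence $Y^n$ and a short description of a remote sequence $X^n$. It must decide which of two joint laws produced them. One fixes a bound $\epsilon$ on the probability of wrongly rejecting the null hypothesis and minimizes the probability of wrongly accepting it.

Ahlswede and Csiszár [1] found the exponent of this minimum for testing against independence. See [2] for a general lower bound and [3] for arbitrary product alternatives. Under a rate constraint alone, the correction to the exponent is $O(\sqrt n)$ [4], [5].

### A. Allowing Memory in the Privacy Mechanism

Gilani, Belhadj Amor, Salehkalaibar and Tan [6] placed a privacy mechanism in front of the encoder and bounded the mutual information across it. Their Theorem 1 is a lower bound on the exponent. Their Theorem 2 gives the exponent of testing against independence, with a strong converse, provided that the mechanism is memoryless. Zhou and Cao [7] extended the latter result to noisy links under the same proviso. The second-order term, and the use of maximal leakage as the privacy measure, were left open in [6].

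A mechanism with memory can stay silent with probability almost $\epsilon$ and spend its whole budget on the remaining event. This device is known to defeat the strong converse under equivocation constraints [8], [9]. Salehkalaibar and Wigger [10] showed that it multiplies an expected-length budget by exactly $1/(1-\epsilon)$, and our first-order formula is the counterpart of theirs. Our main contribution is to determine the terms beyond the first order, with matching converses.

### B. Description of the Approach

The observer splits the type-I budget between silence and noise in $Y^n$. The best split leaves a share of only about $n^{-1/2}$ for the noise. The threshold must then lie about $\sqrt{\log n}$ standard deviations below the mean of the test statistic.

This balance was found by Yang, Caire, Durisi and Polyanskiy [11] for long-term power constraints. Liu, Advary and Li [12] obtained achievable $\sqrt{n\log n}$ terms, governed by a conditional variance like ours, for variable-length noisy source coding and oblivious relaying. Staying silent on the most expensive sequences, and the form of the resulting $\sqrt n$ gain, come from Kostina, Polyanskiy and Verdú [13]. Type-dependent test channels are used in [14].

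For the converse, we compare the receiver's likelihood ratio with a sum built from the successive posteriors of the source. We split this sum using a supporting hyperplane, in the geometric picture of Witsenhausen and Wyner [15]. Related posterior and martingale arguments appear in recent fixed-length second-order work [16], [17]. A constraint on the mean needs more than a central limit theorem, because an event of probability $n^{-1/2}$ already changes the leakage by order $\sqrt n$. We therefore prove a pointwise inequality between the realized leakage and the conditional acceptance probability, discarding only probability $O(1/n)$.

### C. Main Contributions

- The exponent is found for arbitrary mechanisms, together with the exact $\sqrt{n\log n}$ term (Theorem 1).
- The memoryless result of [6] is extended to product alternatives and sharpened to an $O(\sqrt n)$ remainder. Maximal leakage is treated to the same accuracy (Corollary 2).
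- For sources with full support, the higher-order terms are determined (Theorem 2).
- For the binary symmetric source, the optimal type-II error is found up to a factor polynomial in $n$ (Proposition 1).

### D. Notation

Logarithms are natural. We write $\langle g,\pi\rangle=\sum_x g(x)\pi(x)$, and $\|\cdot\|$ is the $\ell_1$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The binary entropy is $h_{\mathrm b}$, and $p\star q=p(1-q)+q(1-p)$. Constants never depend on $n$ or on the code, and $n$ is always taken large enough.

### E. Organization

Section II states the problem. Section III treats arbitrary sources, and Section IV treats sources with full support. Section V concludes. The main proofs are in the appendices.

## II. System Model

The alphabets $\mathcal X,\mathcal Y,\hat{\mathcal X}$ are finite, with $|\hat{\mathcal X}|\ge|\mathcal X|$. The pairs $(X_i,Y_i)$ are i.i.d., with law $P_{XY}$ under $\mathcal H=0$ and law $Q_XQ_Y$ under $\mathcal H=1$. We assume that $P_X,Q_X,Q_Y$ are positive and that $X,Y$ are dependent under $P_{XY}$. The setting of [6, Theorem 2] is $Q_X=P_X$, $Q_Y=P_Y$. Put
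$$P=P_X,\qquad W=P_{Y|X},\qquad a(x)=\log\frac{P_X(x)}{Q_X(x)}.$$

The observer draws $\hat X^n$ from an arbitrary kernel $P_{\hat X^n|X^n}$. The transmitter maps $\hat X^n$, possibly at random, to a message $M\in\mathcal M$. The receiver decides from $(M,Y^n)$. The type-I and type-II error probabilities are $\alpha_n$ and $\beta_n$.

**Definition 1.** For $R,L>0$ and $\epsilon\in(0,1)$, let $E_n(\epsilon,R,L)$ be the supremum of $\log(1/\beta_n)$ subject to
$$\alpha_n\le\epsilon,\qquad |\mathcal M|\le e^{nR},\qquad I(X^n;\hat X^n)\le nL. \tag{1}$$
The mutual information is computed under $\mathcal H=0$.

The exponent $\theta^*_\epsilon(R,L)$ of [6] is the first-order version of this quantity, in which the error and leakage constraints need hold only in the limit.

## III. Testing Against Independence with an Arbitrary Privacy Mechanism

### A. Optimal Error Exponent and Second-Order Term

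For Markov chains $U-X-Y$ under $P_{XY}$, define
$$f(r)=D(P_X\|Q_X)+D(P_Y\|Q_Y)+\max_{P_{U|X}:\,I(U;X)\le r}I(U;Y), \tag{2}$$
$$V(r)=\min\ \mathbb E\left[\operatorname{Var}\left(\log\frac{P_{Y|U}(Y|U)}{Q_Y(Y)}\,\middle|\,U,X\right)\right]. \tag{3}$$
The minimum in (3) is over the maximizers in (2). It suffices to take $|\mathcal U|\le|\mathcal X|+3$.

Let $T=T(X)$ be the row $W(\cdot|X)$, and let $H^*=H(T)>0$. The concave function $f$ increases strictly on $[0,H^*]$ and is constant afterwards (Lemma 1). Unless stated otherwise,
$$r=\frac{L}{1-\epsilon},\qquad \bar R=\min\{R,H^*\}.$$

**Theorem 1.** *If $r\le\bar R$, then*
$$E_n(\epsilon,R,L)=nf(r)-\sqrt{V(r)\,n\log n}+o\big(\sqrt{n\log n}\big). \tag{4}$$
*If $r>\bar R$, then*
$$E_n(\epsilon,R,L)=nf(\bar R)+O(\sqrt n). \tag{5}$$

*Proof:* The scheme is described next. Appendix B analyzes it and proves the converse. ∎

### B. Coding Scheme

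Fix a set $\mathcal T_n$ of types on $\mathcal X$ and a threshold $\vartheta$. For each $p\in\mathcal T_n$, fix a probability $\chi(p)$ and a joint type $P^{(p)}_{UX}$ with $X$-marginal $p$. Set $\chi=0$ outside $\mathcal T_n$.

*Codebook Generation:* Let $\mathcal C_p\subseteq\mathcal U^n$ be a smallest set such that every $x^n$ of type $p$ has joint type $P^{(p)}_{UX}$ with some member. Assign distinct labels in $\hat{\mathcal X}^n$ to a blank symbol and to the pairs $(p,u^n)$ with $u^n\in\mathcal C_p$.

*Observer:* Let $p$ be the type of $x^n$. With probability $\chi(p)$, the observer is *active* and releases the label of a pair $(p,u^n)$ that matches $x^n$. Otherwise it releases the blank.

*Transmitter:* It sends the index of the label.

*Receiver:* It rejects on a blank. Otherwise it accepts $\mathcal H=0$ exactly when
$$S:=n\langle a,p\rangle+\sum_{i=1}^n\log\frac{P^{(p)}_{Y|U}(y_i|u_i)}{Q_Y(y_i)}\ge\vartheta, \tag{6}$$
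where $P^{(p)}_{Y|U}$ is induced by $P^{(p)}_{UX}$ and $W$.

**Remark 1.** Our sets $\mathcal T_n$ shrink to $P$. If $Q_X\ne P_X$, the observer is therefore active with exponentially small probability under $\mathcal H=1$. If $Q_X=P_X$, the leakage is the same under both hypotheses. Hence Theorems 1 and 2 also hold when the privacy constraint is imposed under both hypotheses.

### C. Discussion

**Corollary 1.** *For $R,L>0$ and $\epsilon\in[0,1)$,*
$$\theta_\epsilon^*(R,L)=f\big(\min\{R,L/(1-\epsilon)\}\big). \tag{7}$$

*Proof:* For the converse, apply Theorem 1 at $(\epsilon+\delta,R+\delta,L+\delta)$ and let $\delta\downarrow0$. Achievability follows from Theorem 1, with a diagonal argument when $\epsilon=0$. ∎

**Remark 2.** Inserting $P_{U\hat XX}P_{Y|U}$ in the minimization of [6, Theorem 1] shows that the bound there is at most $f(\min\{R,L\})$. By data processing, so is the exponent of [6, Theorem 2]. Both are strictly below (7) whenever $\epsilon>0$ and $L<\bar R$. In that range the strong converse fails for mechanisms with memory.

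**Corollary 2.** *(a) Let $\hat{\mathcal X}$ be any fixed finite alphabet, and allow only memoryless mechanisms $P_{\hat X|X}^n$, where $P_{\hat X|X}$ may depend on $n$. The optimal value of $\log(1/\beta_n)$ is*
$$n\max_{\substack{P_{\hat X|X},\,P_{U|\hat X}:\\ I(X;\hat X)\le L,\ I(U;\hat X)\le R}}\Big\{D(P_{\hat X}\|Q_{\hat X})+D(P_Y\|Q_Y)+I(U;Y)\Big\}+O(\sqrt n). \tag{8}$$
*(b) Allow all mechanisms, and replace the mutual information in (1) by the maximal leakage $\log\sum_{\hat x^n}\max_{x^n}P_{\hat X^n|X^n}(\hat x^n|x^n)$. The optimal value is $nf(\min\{R,L\})+O(\sqrt n)$.*

*Proof:* (a) Apply the bound (23) of Appendix B to the pair $(\hat X,Y)$, after deleting symbols of probability zero. Its constant is uniform in the mechanism, because $|\log(P_{\hat X}/Q_{\hat X})|\le\max|a|$. For achievability, fix a maximizing mechanism. Let the transmitter run the fixed-rate scheme of Appendix B on $\hat X^n$, with $r_0=R$.

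(b) Here $\sum_m\max_{x^n}P_{M|X^n}(m|x^n)\le e^{n\min\{R,L\}}$, so (23) gives the converse. The fixed-rate scheme with $r_0=\min\{R,L,H^*\}$ has at most $e^{nr_0}$ outputs, so it meets both constraints. ∎

## IV. Sources with Full Support

### A. Higher-Order Terms

Suppose that $P_{XY}>0$ and $r<\bar R$. The appendices show that $f$ is differentiable at $r$, and that $s=f'(r)$ and $V=V(r)$ are positive. They also show that
$$g(x)=a(x)+\mathbb E\left[\log\frac{P_{Y|U}(Y|U)}{Q_Y(Y)}-s\log\frac{P_{X|U}(X|U)}{P(X)}\,\middle|\,X=x\right] \tag{9}$$
is the same for all maximizers in (2). Define
$$\psi_n=\inf_{z\ge0}\big\{z\sqrt{nV}+nsr\,\Phi(-z)\big\},\qquad \tau=\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}\sqrt{\operatorname{Var}g(X)}. \tag{10}$$
For pmfs $\pi$ on $\mathcal X$, let
$$\Delta(\pi)=sD(\pi\|P)+\langle g-a,\pi\rangle-D(\pi W\|Q_Y). \tag{11}$$
This function is nonnegative, and its zeros lie in the interior of the simplex (Lemmas 1 and 2). Call the problem *regular* if the Hessian of $\Delta$ on the simplex is positive definite at every zero.

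**Theorem 2.** *If $P_{XY}>0$ and $r<\bar R$, there is $\gamma\in(0,\frac12)$ such that*
$$E_n(\epsilon,R,L)=nf(r)-\psi_n+\tau\sqrt n+O(n^{1/2-\gamma}). \tag{12}$$
*If the problem is regular, the remainder is $O(\log n)$. In either case,*
$$E_n=nf(r)-\sqrt{Vn\log n}+\tau\sqrt n-\left(1+\log\frac{sr\varphi(0)}{\sqrt V}\right)\sqrt{\frac{Vn}{\log n}}+O\left(\frac{\sqrt n}{\log^{3/2}n}\right). \tag{13}$$

*Proof:* See Appendix C. ∎

### B. Coding Scheme

We use the scheme of Section III-B with two refinements. The joint types are tuned so that the mean of $S$ is the same, up to $O(\log n)$, for all $p\in\mathcal T_n$. The leakage spent on $x^n$ then decreases with $\sum_i g(x_i)$. The observer is active when this sum is largest, which produces the gain $\tau\sqrt n$.

### C. Binary Example

Let $X$ be a uniform bit. Let $Y$ be its output through a binary symmetric channel with crossover probability $q\in(0,\frac12)$, and let $Q_X,Q_Y$ be uniform.

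**Proposition 1.** *Suppose that $r<\min\{R,\log2\}$. Define $p_0\in(0,\frac12)$ by $h_{\mathrm b}(p_0)=\log2-r$, and let $q_0=p_0\star q$. Then*
$$E_n(\epsilon,R,L)=n\big(\log2-h_{\mathrm b}(q_0)\big)-\psi_n+O(\log n), \tag{14}$$
*where $\psi_n$ is computed with*
$$V=q(1-q)\log^2\frac{1-q_0}{q_0},\qquad s=(1-2q)\frac{\log((1-q_0)/q_0)}{\log((1-p_0)/p_0)}.$$

*Proof:* By Mrs. Gerber's lemma [18], the symmetric test channel with crossover probability $p_0$ attains (2). This gives $f$ and $s$. By symmetry $g$ is constant, so $\tau=0$.

Write $\pi=(\frac{1+t}2,\frac{1-t}2)$ and $\rho=1-2q$. Then $\Delta$ is even in $t$, and
$$\Delta'(t)=s\operatorname{artanh}t-\rho\operatorname{artanh}(\rho t).$$
This vanishes at $0$ and at $t_0=1-2p_0$. The sign of $\Delta''(t)$ is that of $s-\rho^2(1-t^2)/(1-\rho^2t^2)$, which increases strictly on $[0,1)$. So $\Delta''$ changes sign exactly once on $(0,1)$, at a point below $t_0$. Thus $\pm t_0$ are the only zeros of $\Delta$, and $\Delta''(\pm t_0)>0$.

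The problem is therefore regular. By Lemma 2, every maximizer has only these two posteriors, which gives $V$. Now apply Theorem 2. ∎

For instance, take $q=0.1$ and $R=L=\frac12$ bit. The exponent (7) is about $0.303$ bit, while the formula in [6, Proposition 1] gives about $0.178$ bit.

## V. Summary and Discussion

We solved the problem of [6] for product alternatives, with no restriction on the mechanism. Privacy does affect the second-order term. A binding mutual information constraint makes it of order $\sqrt{n\log n}$ whenever $V(r)>0$. This effect is absent for memoryless mechanisms and for maximal leakage.

We have not treated alternatives that are not products. We also do not know whether the $O(\log n)$ remainder in Theorem 2 holds without regularity.

## Appendix A: Auxiliary Results

For a pmf $\pi$ on $\mathcal X$, let $\ell_\pi(y)=\log\frac{(\pi W)(y)}{Q_Y(y)}$. For $x\in\operatorname{supp}\pi$, let $m_\pi(x)$ and $v_\pi(x)$ be the mean and variance of $a(x)+\ell_\pi(Y)$ when $Y\sim W(\cdot|x)$. Define
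$$A(\pi)=D(\pi\|P),\qquad B(\pi)=\langle m_\pi,\pi\rangle=\langle a,\pi\rangle+D(\pi W\|Q_Y),\qquad v(\pi)=\langle v_\pi,\pi\rangle.$$
Since $\pi(x)W(y|x)\le(\pi W)(y)\le1$,
$$|\ell_\pi(y)|\le C+|\log\pi(x)|\quad\text{whenever }W(y|x)>0. \tag{15}$$
Hence $v$, like $A$ and $B$, is continuous on the simplex.

Identify a test channel with the law $\mu$ of the posterior $P_{X|U}(\cdot|U)$. Write $\mu(h)=\int h\,d\mu$, and let $\bar\mu$ be the mean of $\mu$. Then
$$f(r)=\max\{\mu(B):\bar\mu=P,\ \mu(A)\le r\},$$
and $V(r)$ is the least value of $\mu(v)$ over the maximizers. By Carathéodory's theorem, $|\mathcal X|+3$ atoms suffice to reproduce $\bar\mu$, $\mu(A)$, $\mu(B)$ and $\mu(v)$. In this appendix, $r$ is any number in $(0,H^*]$.

**Lemma 1.** *We have $f(t)\le D(P_{XY}\|Q_XQ_Y)$, with equality exactly when $t\ge H^*$. Moreover, there are $s\in(0,1]$ and $g:\mathcal X\to\mathbb R$ such that*
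$$\Delta(\pi):=sA(\pi)+\langle g,\pi\rangle-B(\pi)\ge0\ \text{ for all }\pi,\qquad 0\le sr+\langle g,P\rangle-f(r)\le\frac2n. \tag{16}$$
*If $r<H^*$, the pair $(s,g)$ does not depend on $n$, and $sr+\langle g,P\rangle=f(r)$. If $r=H^*$, then $s=\Theta(1/\log n)$ and $g=O(1)$.*

*Proof:* Let $g_0(x)=a(x)+D(W(\cdot|x)\|Q_Y)$. Then $\langle g_0,P\rangle=D(P_{XY}\|Q_XQ_Y)$. Also, $\langle g_0,\pi\rangle-B(\pi)$ is the mutual information $I(\pi,W)$.

Let $\pi_T$ be the law of $T$ under $\pi$, and let $\rho=1-\max\pi_T$. If $\rho=0$, then $I(\pi,W)=0$. Otherwise two distinct rows of $W$ each have weight at least $\rho/|\mathcal X|$. Pinsker's inequality then gives $I(\pi,W)\ge c\rho$, with $c>0$ depending only on $W$. So $\mu(B)=\langle g_0,P\rangle$ exactly when $T$ is a function of $U$. This requires $I(U;X)\ge H^*$, and $U=T$ attains that value. The first claim follows.

Let $r<H^*$. The function $F(p,t)=\max\{\mu(B):\bar\mu=p,\ \mu(A)\le t\}$ is concave, and it is finite near $(P,r)$. It therefore has a supporting affine function $st+\langle g,p\rangle$ at that point. Since $F(\pi,A(\pi))\ge B(\pi)$, we get $\Delta\ge0$. We have $s>0$ because $f(H^*)>f(r)$. We have $s\le1$ because $sr\le f(r)-f(0)\le r$.

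Let $r=H^*$, and put $s=c/\log(n|\mathcal X|)$. Since $h_{\mathrm b}(\rho)\le\rho\log n-(1-\rho)\log(1-1/n)$,
$$H(\pi_T)\le h_{\mathrm b}(\rho)+\rho\log|\mathcal X|\le I(\pi,W)/s+2/n.$$
With $k(x)=-\log P_T(T(x))$, data processing gives $A(\pi)\ge\langle k,\pi\rangle-H(\pi_T)$. Hence $g=g_0-sk+2s/n$ satisfies (16). ∎

**Lemma 2.** *On $\operatorname{supp}\pi$, let $d_\pi(x)=m_\pi(x)-s\log\frac{\pi(x)}{P(x)}-g(x)$. Then*
$$\langle d_\pi,\pi\rangle=-\Delta(\pi),\qquad \langle e^{d_\pi/s},\pi\rangle\le1. \tag{17}$$
*If $r<H^*$, the maximizers in (2) are exactly the measures on $\{\Delta=0\}$ with $\bar\mu=P$ and $\mu(A)=r$, and (9) holds for each of them. If in addition $P_{XY}>0$, the zeros of $\Delta$ are interior and $V(r)>0$.*

*Proof:* The identity in (17) is immediate. For $\pi'\ll\pi$, we have $B(\pi')-\langle m_\pi,\pi'\rangle=D(\pi'W\|\pi W)\ge0$. Therefore
$$0\le\Delta(\pi')\le sD(\pi'\|\pi)-\langle d_\pi,\pi'\rangle.$$
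For $\pi'\propto\pi e^{d_\pi/s}$, the right side equals $-s\log\langle e^{d_\pi/s},\pi\rangle$. This proves (17).

Let $r<H^*$. If $\bar\mu=P$, then $f(r)-\mu(B)=s(r-\mu(A))+\mu(\Delta)$, which identifies the maximizers. At a zero of $\Delta$, (17) and the equality case of Jensen's inequality force $d_\pi=0$ on $\operatorname{supp}\pi$. Averaging over $U$ given $X=x$ gives (9).

Let also $P_{XY}>0$, so that $B$ is Lipschitz. If $\pi(x)=0$, moving mass $t$ to $x$ changes $\Delta$ by $st\log t+O(t)$. This is negative for small $t$, so $\pi$ is not a zero. Finally, $\mu(v)=0$ would force $\pi W=Q_Y$ for $\mu$-almost every $\pi$, and hence $I(U;Y)=0$. A maximizer has $I(U;Y)\ge sr>0$, so $V(r)>0$. ∎

**Lemma 3.** *Let $\omega(t)$ be the supremum of $(V(r)-\mu(v))^+$ over all $\mu$ with*
$$\|\bar\mu-P\|\le t,\qquad \mu(A)\le r+t,\qquad \mu(B)\ge f(r)-t.$$
*Then $\omega(t)\to0$ as $t\downarrow0$. If $P_{XY}>0$ and $r<H^*$, then $\omega(t)=O(t^{\gamma_0})$ for some $\gamma_0>0$.*

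*Proof:* The first claim follows from weak compactness and the continuity of $A,B,v$.

For the second, note that the constraints give $\mu(\Delta)=O(t)$. By Lemma 2, there is $c>0$ such that $\Delta\ge c$ outside $\mathcal K=\{\pi:\min_x\pi(x)\ge c\}$. Conditioning $\mu$ on $\mathcal K$ therefore changes all four integrals by $O(t)$. We may then assume that $\mu$ has $|\mathcal X|+3$ atoms, all in $\mathcal K$.

The weights and atoms range over a compact polytope, on a neighborhood of which the four integrals are real analytic. Thus
$$h_1=\|\bar\mu-P\|+(\mu(A)-r)^++(f(r)-\mu(B))^+,\qquad h_2=(V(r)-\mu(v))^+$$
are continuous subanalytic functions on a compact set, and $h_2$ vanishes wherever $h_1$ does. For any such pair, the Łojasiewicz inequality [19, Theorem 6.4] gives $h_2\le Ch_1^{\gamma_0}$ for some $\gamma_0\in(0,1]$. ∎

For any pair $(s,g)$ from Lemma 1, define $\psi_n$ and $\tau$ by (10) with $V=V(r)$. If $V=0$, then $\psi_n=0$. If $V>0$, the objective in (10) is convex, and its minimizer $z_n$ satisfies
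$$z_n^2=\log n+2\log\frac{sr\varphi(0)}{\sqrt V},\qquad nsr\,\Phi(-z_n)=\sqrt{nV}\,\big(z_n^{-1}+O(z_n^{-3})\big). \tag{18}$$
In all cases, $\psi_n=\sqrt{Vn\log n}+o(\sqrt{n\log n})$.

We also use three classical estimates.

**(F1)** [20] Martingale differences $\xi_1,\dots,\xi_n$ satisfy $\mathbb E|\sum_i\xi_i|^6\le Cn^3\max_i\mathbb E|\xi_i|^6$.

**(F2)** [21] Let $\xi_i$ be independent and centered, with $|\xi_i|\le K$ and total variance $\sigma^2$. If $z\ge0$ and $(1+z^3)K/\sigma$ is below an absolute constant, then
$$\Pr\Big[\sum_i\xi_i<-z\sigma\Big]=\Phi(-z)\big(1+O((1+z^3)K/\sigma)\big).$$

**(F3)** [22] A sum of i.i.d. centered variables bounded by $K$ is within $1$-Wasserstein distance $K$ of the centered normal law with the same variance.

Apply (F3) to $G=\sum_i(g(X_i)-\langle g,P\rangle)$ and evaluate the normal integral. Uniformly in $b\in\mathbb R$,
$$(1-\epsilon)b+\mathbb E(G-b)^+\ge(1-\epsilon)\tau\sqrt n-O(1), \tag{19}$$
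with equality up to $O(1)$ at $b_*=\Phi^{-1}(\epsilon)\sqrt{\operatorname{Var}G}$.

## Appendix B: Proof of Theorem 1

### Analysis of the scheme

For each $p\in\mathcal T_n$, we will specify a measure $\mu_p$ with mean $p$ and at most $|\mathcal X|+4$ atoms. Round the corresponding joint pmf to a type $P^{(p)}_{UX}$, keeping the marginal $p$ and changing each entry by at most $1/n$.

The quantities $\mu(A)$ and $\mu(B)$ are combinations of entropies and linear terms, so rounding changes them by $O(n^{-1}\log n)$. The quantity $\mu(v)$ is continuous in the joint pmf, and it is Lipschitz if $P_{XY}>0$.

*Privacy Analysis:* A uniformly random $u^n$ of the right type matches a given $x^n$ with probability at least $(n+1)^{-|\mathcal U||\mathcal X|}e^{-nI}$. Here $I$ is the mutual information of $P^{(p)}_{UX}$, so $nI\le n\mu_p(A)+O(\log n)$. Random selection and a union bound give $\log|\mathcal C_p|\le n\mu_p(A)+O(\log n)$. Taking the expectation over the type $p$ of $X^n$,
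$$I(X^n;\hat X^n)\le H(\hat X^n)\le n\,\mathbb E[\chi(p)\mu_p(A)]+O(\log n). \tag{20}$$

*Error Probability Analysis:* Condition on $X^n=x^n$ and on an active observer. Under $\mathcal H=1$, the mean of $e^S$ is $P^n(x^n)/Q_X^n(x^n)$. Markov's inequality and averaging over $x^n$ give $\beta_n\le e^{-\vartheta}$.

Under $\mathcal H=0$, $S$ is a sum of independent terms, each $O(\log n)$ by (15). Its mean is $n\mu_p(B)+O(\log n)$ and its variance is $n\mu_p(v)+o(n)$. If $P_{XY}>0$, the terms are $O(1)$ and the variance is $n\mu_p(v)+O(1)$.

If an active observer always leads to rejection with conditional probability at most $\eta$, then $\alpha_n\le\epsilon$ provided that $\mathbb E\chi=(1-\epsilon)/(1-\eta)$.

### Achievability

Let $r_0>0$, and let $\mu^*$ attain $f(r_0)$ and $V(r_0)$. Take $\mathcal T_n=\{p:\|p-P\|\le K_1/\sqrt n\}$, with $K_1$ so large that its probability is at least $(1-\epsilon)/(1-\epsilon/2)$. With $\zeta=K_2/\sqrt n$, put
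$$\mu_p=(1-\zeta)\mu^*+\zeta\,\delta_{p'},\qquad p'=P+(p-P)/\zeta,$$
where $\delta_{p'}$ is a point mass. Choose $K_2\ge4$ so large that every such $p'$ is a pmf with $A(p')\le r_0/2$. Then $\bar\mu_p=p$ and
$$\mu_p(A)\le r_0(1-\zeta/2),\qquad \mu_p(B)\ge f(r_0)-O(\zeta),\qquad \mu_p(v)\le V(r_0)+O(\zeta).$$
In particular, there are at most $e^{nr_0}$ labels. If $r_0\le\bar R$, they fit in both $\hat{\mathcal X}^n$ and $\mathcal M$. Given $\eta\le\epsilon/2$, take $\chi$ constant on $\mathcal T_n$ with $\mathbb E\chi=(1-\epsilon)/(1-\eta)$.

For constant $\eta$, Chebyshev's inequality permits $\vartheta=nf(r_0)-O(\sqrt n)$. We call this the *fixed-rate scheme*; its analysis does not use $H^*>0$. If $r>\bar R$, take $r_0=\bar R$ and a constant $\eta$ with $r_0/(1-\eta)<r$. Then (20) is at most $nL$, which gives the lower bound in (5).

If $r\le\bar R$, take $r_0=r$ and $\eta=n^{-1/2}$. Since $\zeta/2\ge2\eta$, the right side of (20) is at most $nL(1-\eta)+O(\log n)\le nL$. Bernstein's inequality permits
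$$\vartheta=nf(r)-\sqrt{(V(r)+o(1))\,n\log n}-O(\sqrt n).$$
This gives the lower bound in (4).

### Converse

Fix a code with $\alpha_n\le\epsilon$. Probabilities refer to $\mathcal H=0$. Let $\tilde M$ consist of $M$ and the type of $X^n$. Let $\pi_i$ be the conditional law of $X_i$ given $(\tilde M,X^{i-1})$. For a pair $(s,g)$ from Lemma 1, let $G$ be as in (19), and set
$$J=\sum_i\log\frac{\pi_i(X_i)}{P(X_i)},\qquad Z=\sum_i d_{\pi_i}(X_i),\qquad N=\sum_i\big(a(X_i)+\ell_{\pi_i}(Y_i)-m_{\pi_i}(X_i)\big).$$
Then $J$ is the information density of $(X^n,\tilde M)$, and
$$S:=\sum_i\big(a(X_i)+\ell_{\pi_i}(Y_i)\big)=n\langle g,P\rangle+sJ+G+Z+N. \tag{21}$$
Given $(\tilde M,X^n)$, the terms of $N$ are independent and centered, with total variance $\sigma^2=\sum_iv_{\pi_i}(X_i)$.

**Step 1: Reduction to $S$.** Since $\tilde M$ contains the type, the log-likelihood ratio of $(\tilde M,Y^n)$ is
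$$\Lambda=\sum_ia(X_i)+\log\frac{P_{Y^n|\tilde M}(Y^n|\tilde M)}{Q_Y^n(Y^n)}.$$
By a change of measure, the receiver accepts while $\Lambda<\log(1/\beta_n)-\log n$ with probability at most $1/n$. Next,
$$\mathbb E\big[e^{\Lambda-S}\mid\tilde M\big]=\sum_{y^n}P_{Y^n|\tilde M}(y^n|\tilde M)\sum_{x^n}\prod_i\frac{\pi_i(x_i)W(y_i|x_i)}{(\pi_iW)(y_i)}\le1.$$
Terms of probability zero are omitted here. The inner sum is at most one, as is seen by summing over $x_n,x_{n-1},\dots,x_1$ in turn. Iterating (17) gives $\mathbb Ee^{Z/s}\le1$. Markov's inequality now yields
$$\Pr\big[S\ge\log(1/\beta_n)-2\log n\big]\ge1-\epsilon-\frac2n,\qquad \Pr[Z>\log n]\le\frac1n. \tag{22}$$

**Step 2: The rate constraint.** Suppose only that $\sum_m\max_{x^n}P_{M|X^n}(m|x^n)\le e^{nR}$, which holds if $|\mathcal M|\le e^{nR}$. We claim that
$$\log(1/\beta_n)\le nf(R)+C\sqrt n, \tag{23}$$
where $C$ depends only on $\epsilon$, the alphabet sizes, $\max|a|$ and $Q_Y$. A bound of this order is known [4]; Corollary 2 needs the uniformity.

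If $R<H^*$, take $(s,g)$ from Lemma 1 at the point $R$. We have
$$\mathbb Ee^J\le\sum_{\tilde m}\max_{x^n}P_{\tilde M|X^n}(\tilde m|x^n)\le(n+1)^{|\mathcal X|}e^{nR}.$$
So $J\le nR+O(\log n)$ except with probability $1/n$.

Also, $\mathbb E(G+N)^2\le n(\operatorname{Var}g(X)+\max v)$. The coefficient of $n$ is bounded in terms of the listed parameters, by (9), $s\le1$, and the bound $t\log^2t\le1$ on $[0,1]$. Thus $G+N\le C'\sqrt n$ except with probability $(1-\epsilon)/2$. Together with (21) and (22), this proves (23).

If $R\ge H^*$, including when $H^*=0$, apply the change of measure and Chebyshev's inequality to the log-likelihood ratio of $(X^n,Y^n)$. Its mean is $nf(R)$, and its variance is bounded in the same way. This proves (23), and hence (5).

**Step 3: A pointwise bound on the leakage.** Now let $r\le\bar R$ and $V=V(r)$, and take $(s,g)$ from Lemma 1 at $r$. Define $\Gamma$ by
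$$\log(1/\beta_n)-2\log n=n\big(sr+\langle g,P\rangle\big)-\Gamma.$$
Put
$$b_n=n^{2/3},\qquad \delta_n=\omega(n^{-1/4})+n^{-1/4},\qquad e_n=\delta_n\psi_n+\log n.$$
We will prove that $\Gamma\ge\psi_n-\tau\sqrt n-O(e_n)$.

This is trivial if $\Gamma>b_n$. If $\Gamma<-b_n$, we raise $\Gamma$ to $-b_n$. That only enlarges the first event in (22), and the bound we prove then gives a contradiction. So assume that $|\Gamma|\le b_n$.

Define two functions of $(\tilde M,X^n)$:
$$w=s(J-nr)+G+Z+\Gamma,\qquad c=nsr-G-\Gamma.$$
The first event in (22) is $\{N\ge-w\}$, and $sJ=c+w-Z$. Let $\mathcal G$ be the event on which all of the following hold:

1. $Z\le\log n$, and $\pi_i(X_i)\ge n^{-2}$ for all $i$.
2. Each symbol $x$ occurs in $X^n$ within $b_n$ of $nP(x)$ times.
3. $\big|\sum_i\big(h_{\pi_i}(X_i)-\langle h_{\pi_i},\pi_i\rangle\big)\big|\le b_n$ when $h_\pi$ is $\log(\pi/P)$, $d_\pi$, $v_\pi$, or the indicator of a symbol.
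4. $w\ge-b_n$.

Condition 1 fails with probability at most $(1+|\mathcal X|)/n$. The increments in conditions 2 and 3, and those of $N$, are martingale differences. Their sixth moments are uniformly bounded, by (15) and the boundedness of $t|\log t|^k$ on $[0,1]$. By (F1), conditions 2 and 3 fail with probability $O(1/n)$, and $\Pr[N>b_n]=O(1/n)$. If condition 4 fails and $N\ge-w$, then $N>b_n$. Consequently,
$$\kappa:=\mathbf 1_{\mathcal G}\Pr[N\ge-w\mid\tilde M,X^n]\quad\text{satisfies}\quad\mathbb E\kappa\ge1-\epsilon-O(1/n).$$

On $\mathcal G$ we have $c=nsr+O(b_n)=\Omega(n/\log n)$ and $\sigma^2=O(n)$. We claim that, on $\mathcal G$,
$$w-Z+c(1-\kappa)\ge\psi_n-O(e_n). \tag{24}$$

Suppose first that $V=0$, so that $\psi_n=0$. For $w\ge0$, the claim follows from $Z\le\log n$. For $-b_n\le w<0$, Cantelli's inequality gives $1-\kappa\ge w^2/(\sigma^2+w^2)$. If $|w|\le\sqrt n$, then
$$w+c(1-\kappa)\ge-|w|+\Omega(w^2/\log n)\ge-O(\log n).$$
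If $|w|>\sqrt n$, the same expression is at least $-b_n+\Omega(n/\log n)>0$. So (24) holds.

Suppose now that $V>0$. We may assume that $w-Z<\psi_n$, since otherwise (24) is clear. Conditions 1 and 4 then force $w=O(b_n)$ and $Z=O(b_n)$. Hence $s(J-nr)=O(b_n)$. Let $\hat\mu=\frac1n\sum_i\delta_{\pi_i}$. Conditions 2 and 3, with (17), give
$$\|\bar{\hat\mu}-P\|+|\hat\mu(A)-r|+\hat\mu(\Delta)+\Big|\frac{\sigma^2}n-\hat\mu(v)\Big|=O\Big(\frac{b_n}{sn}\Big). \tag{25}$$
By (16), also $\hat\mu(B)\ge f(r)-O(b_n/(sn))$. Lemma 3 now gives $\sigma^2\ge n(V-\delta_n)$. By condition 1 and (15), the terms of $N$ are $O(\log n)$. So (F2) applies conditionally on $(\tilde M,X^n)$.

If $w\le0$, then $1-\kappa\ge1/3$. The left side of (24) is then $\Omega(n/\log n)$.

If $w>0$, then $w<\psi_n+\log n$, so $z=w/\sigma=O(\sqrt{\log n})$. By (F2),
$$w+c(1-\kappa)\ge(1-O(\delta_n))\big(z\sqrt{nV}+nsr\,\Phi(-z)\big)\ge(1-O(\delta_n))\,\psi_n.$$
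As $Z\le\log n$, this completes the proof of (24).

Recall that $sJ=c+w-Z$, and that $\kappa=0$ off $\mathcal G$. Thus (24) implies, everywhere,
$$sJ^+\ge\kappa\,(nsr-\Gamma+\psi_n-G)-O(e_n). \tag{26}$$

**Step 4: Averaging.** By data processing, $\mathbb EJ\le nL+|\mathcal X|\log(n+1)$. Since $\mathbb Ee^{-J}\le1$, we have $\mathbb EJ^-\le1$. Therefore
$$s\,\mathbb EJ^+\le(1-\epsilon)nsr+O(\log n).$$
Let $c'=nsr-\Gamma+\psi_n$. Then $0<c'-b_*=O(n)$, and
$$\kappa(c'-G)\ge\kappa(c'-b_*)-(G-b_*)^+.$$
By the equality case of (19), the mean of the right side is at least $(1-\epsilon)(c'-\tau\sqrt n)-O(1)$. Taking means in (26) gives $\Gamma\ge\psi_n-\tau\sqrt n-O(e_n)$. Hence
$$E_n(\epsilon,R,L)\le nf(r)-\psi_n+\tau\sqrt n+O(e_n). \tag{27}$$
Since $\tau=O(1)$ and $\delta_n\to0$, this proves (4). ∎

## Appendix C: Proof of Theorem 2

Take $(s,g)$ from Lemma 1.

### Achievability

Let $\mu^*=\sum_uP_U(u)\delta_{\pi_u}$ attain $f(r)$ and $V$. By Lemma 2, its atoms are interior minimizers of $\Delta$. Keep the weights and move the atoms to
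$$\pi_u+(p-P)+\zeta(\pi_u-P).$$
The new measure $\mu$ has mean $p$, and $\mu(\Delta)=O(\|p-P\|^2+\zeta^2)$. At $(p,\zeta)=(P,0)$,
$$\partial_\zeta\mu(B)=s\,\partial_\zeta\mu(A)=s\sum_uP_U(u)\big(D(\pi_u\|P)+D(P\|\pi_u)\big)\ge sr>0.$$
By the implicit function theorem, for every $(p,t)$ near $(P,f(r))$ we can choose $\zeta$ so that
$$\mu(B)=t,\qquad s\mu(A)=t-\langle g,p\rangle+O(\varrho^2),\qquad \mu(v)=V+O(\varrho), \tag{28}$$
where $\varrho=\|p-P\|+|t-f(r)|$. Taking $p=P$ and using the concavity of $f$ shows that both one-sided derivatives of $f$ at $r$ equal $s$.

Let $\mathcal T_n=\{p:\|p-P\|\le K\sqrt{(\log n)/n}\}$, with $K$ so large that its complement has probability at most $1/n$. For $p\in\mathcal T_n$, take $\mu_p$ from (28) with
$$nt=nf(r)-nsr\,\Phi(-z_n)+\tau\sqrt n-K'\log n.$$
The constant $K'$ is chosen last. The number of labels is $e^{nr+o(n)}$, which is admissible because $r<\bar R$.

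For every active type, $S$ has mean $nt+O(\log n)$ and standard deviation $\sqrt{nV}+O(\sqrt{\log n})$. So there is a common threshold
$$\vartheta=nt-z_n\sqrt{nV}-O(\log n)=nf(r)-\psi_n+\tau\sqrt n-O(\log n)$$
that lies at least $z_n$ standard deviations below each mean. By (F2) and (18), we may take $\eta=\Phi(-z_n)+O(n^{-1}\log n)$.

Note that $G$ is a function of the type. Choose $\chi_0$ with mean $1-\epsilon$, equal to one on $\{G>b\}$ and to zero on $\{G<b\}$ for a suitable $b$. Then $\mathbb E[\chi_0G]$ is the left side of (19). Set $\chi_0$ to zero outside $\mathcal T_n$, and increase it inside $\mathcal T_n$ until its mean is $(1-\epsilon)/(1-\eta)$. Call the result $\chi$.

The first change affects mass at most $1/n$, where $G=O(n)$. The second affects mass $O(n^{-1/2})$, where $G=O(\sqrt{n\log n})$. Thus
$$\mathbb E[\chi G]\ge(1-\epsilon)\tau\sqrt n-O(\log n).$$
By (20) and (28),
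$$\begin{aligned}
s\,I(X^n;\hat X^n)&\le\frac{1-\epsilon}{1-\eta}\Big(nsr\big(1-\Phi(-z_n)\big)+\tau\sqrt n-K'\log n\Big)-\mathbb E[\chi G]+O(\log n)\\
&\le snL-(1-\epsilon)K'\log n+O(\log n).
\end{aligned}$$
For large $n$, the last implied constant does not depend on $K'$. A large $K'$ therefore meets the privacy constraint. This proves the lower bound in (12), with remainder $O(\log n)$.

### Converse

By Lemma 3, $\delta_n$ decays like a power of $n$. So (27) completes the proof of (12), and (13) follows from (18).

Now assume regularity. We sharpen Step 3 to obtain $e_n=\log n$, using three observations.

First, $\ell_\pi$, $m_\pi$ and $v_\pi$ are now bounded, and $\sum_x\sqrt{\pi(x)}\le\sqrt{|\mathcal X|}$. So all the martingale differences in Step 3 have uniformly bounded conditional exponential moments of some fixed positive order. By the Chernoff bound, we may take $b_n=K\sqrt{n\log n}$ throughout that step, with $K$ large.

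Second, $d_\pi/s\ge-C$ for all $\pi$. The ratio $(e^t-1-t)/(e^{t/2}-1)^2$ is bounded on $[-C,\infty)$. Hence, for some $\lambda\in(0,\frac12)$,
$$e^{t/2}\le1+\lambda t+(\tfrac12-\lambda)(e^t-1)\qquad(t\ge-C).$$
With (17), this gives $\langle e^{d_\pi/(2s)},\pi\rangle\le e^{-\lambda\Delta(\pi)/s}$. Iterating and applying Markov's inequality,
$$Z\le2\log n-2\lambda n\hat\mu(\Delta) \tag{29}$$
except with probability $1/n$. Add (29) to the definition of $\mathcal G$.

Third, regularity makes the zero set of $\Delta$ finite. By Lemma 2, (3) is then a finite linear program. Duality gives $h\in\mathbb R^{\mathcal X}$ and $s'\in\mathbb R$ such that $\langle h,P\rangle+s'r=V$, and $v(\pi)\ge\langle h,\pi\rangle+s'A(\pi)$ at every zero. Near the zeros, $v$ and $A$ are Lipschitz and $\Delta$ grows quadratically. Elsewhere, $\Delta$ is bounded away from zero. Therefore
$$v(\pi)\ge\langle h,\pi\rangle+s'A(\pi)-C\sqrt{\Delta(\pi)}\quad\text{for all }\pi. \tag{30}$$

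Only the last case of (24) needs revisiting. There $w=z\sigma>0$ with $z=O(\sqrt{\log n})$. By (25), (30) and Jensen's inequality,
$$\sigma\ge\sqrt{nV}-C'\sqrt{n\hat\mu(\Delta)}-O(\sqrt{\log n}).$$
Combining this with (29) and completing the square,
$$w-Z\ge z\sqrt{nV}+2\lambda n\hat\mu(\Delta)-C'z\sqrt{n\hat\mu(\Delta)}-O(\log n)\ge z\sqrt{nV}-O(\log n).$$
The terms of $N$ are now bounded. So (F2) gives $c(1-\kappa)\ge(1-\delta_n')\,nsr\,\Phi(-z)$, where $\delta'_n=O(n^{-1/2}\log^{3/2}n)$.

Let $z'$ minimize $z\sqrt{nV}+(1-\delta'_n)\,nsr\,\Phi(-z)$ over $z\ge0$. As in (18), $nsr\,\Phi(-z')=O(\sqrt{n/\log n})$. The minimum is therefore at least
$$\psi_n-\delta'_n\,nsr\,\Phi(-z')=\psi_n-O(\log n).$$
Thus (24) holds with $e_n=\log n$. Step 4 is unchanged, and (27) gives the $O(\log n)$ remainder. ∎
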